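# Gel'fand n-Widths and Least Squares Beyond Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a convex compact class is observed in noise of level $\sigma$. Donoho (1990) proved that when the Gel'fand widths of the class are $O(n^{-\alpha})$ and the noise is Gaussian, least squares has risk $O(\sigma^{4\alpha/(2\alpha+1)})$. We show that this conclusion extends to independent or martingale noise with $q$ moments if and only if $q>4\alpha/(2\alpha-1)$. It also extends to every isotropic log-concave noise. At and below the critical moment we find the exact worst-case rate. The upper bounds come from one nonasymptotic inequality for arbitrary widths, whose Gaussian form is sharp within absolute constants for every width sequence.

**Key Words and Phrases.** Gel'fand widths. Least squares. Heavy tails. Log-concave noise. Riesz products. Minimax risk.

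## 1 Introduction

Fix a complete orthonormal system $(\phi_i)$ in $L_2[0,1]$ and identify a function $f$ with its coefficients $(f_i)\in\ell_2$. The data are
$$y_i=f_i+\sigma z_i,\qquad i=1,2,\dots, \tag{1}$$
where $f$ belongs to a known convex compact class $\mathcal F$. Let $\hat f$ be the least-squares estimate over $\mathcal F$, and put $R^*_{LS}(\sigma)=\sup_{\mathcal F}E\|\hat f-f\|^2$. We measure the class by the Gel'fand widths of $K=(\mathcal F-\mathcal F)/2$:
$$d^n=\inf_{L_1,\dots,L_n\ \mathrm{linear}}\ \sup\{\|g\|:\ g\in K,\ L_1g=\dots=L_ng=0\}.$$
If $\mathcal F$ is centrosymmetric, then $K=\mathcal F$.

Donoho (1990, Theorem 1) treats centrosymmetric classes and *Gaussian noise*, meaning independent $N(0,1)$ variables $z_i$. He shows that $d^n=O(n^{-\alpha})$ implies $R^*_{LS}(\sigma)=O(\sigma^{4\alpha/(2\alpha+1)})$. The restriction $\alpha>1/2$ is tacit, since the proof needs a convergent entropy integral.

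We ask how much of the Gaussian assumption is needed. For $2\le q<\infty$, say that the noise is in $\mathcal N_q$ if it is adapted to a filtration $(\mathcal A_i)$ and
$$E(z_i\mid\mathcal A_{i-1})=0,\qquad E(|z_i|^q\mid\mathcal A_{i-1})\le1 .$$
After rescaling, this covers independent centered errors with bounded $q$th moments. Say that the noise is *log-concave* if each $(z_1,\dots,z_D)$ has a log-concave density, mean zero and identity covariance.

**Theorem 1.** *Let $\alpha>1/2$ and $d^{n-1}\le C_0n^{-\alpha}$ for all $n\ge1$. Put $q^*=4\alpha/(2\alpha-1)$, $\gamma=q(\alpha-1/2)$, and*
$$r_q(\sigma)=\begin{cases}\sigma^{4\alpha/(2\alpha+1)}&q>q^*,\\ \sigma^{4\alpha/(2\alpha+1)}\log(1/\sigma)&q=q^*,\\ \sigma^{2\gamma/(\gamma+1)}&2\le q<q^*.\end{cases}$$

*(a) If the noise is in $\mathcal N_q$ and $\gamma>1$, then $R^*_{LS}(\sigma)\le C(C_0,\alpha,q)\,r_q(\sigma)$ for $\sigma\le1/2$. For log-concave noise, $R^*_{LS}(\sigma)\le C(C_0,\alpha)\,\sigma^{4\alpha/(2\alpha+1)}$ in the same range.*

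*(b) One centrosymmetric class, depending only on $C_0$ and $\alpha$, satisfies the hypothesis and has the following property. For each $q\ge2$ and all small $\sigma$, some noise in $\mathcal N_q$ with independent coordinates forces every estimator to have worst-case risk at least $c(C_0,\alpha,q)\,r_q(\sigma)$. This holds even if the noise law is known.*

The condition $\gamma>1$ is automatic when $q\ge q^*$, so part (a) contains Donoho's theorem. For $\alpha=1$, say, his rate holds with $4+\epsilon$ moments and fails with four.

Power decay of the widths is not essential. Given $a_1\ge a_2\ge\dots\ge0$, put $\delta_n=a_n/\sqrt n$ and
$$\Psi_q(\sigma)=\sum_{n\ge1}\psi_n,\qquad \psi_n=\min\Big\{\sigma^2,\ \ \sigma^{\frac q{q-1}}\delta_n^{\frac{q-2}{q-1}},\ \ \sigma n^{1/q}\delta_n\Big\}. \tag{2}$$
For $q=\infty$ this reads $\psi_n=\min\{\sigma^2,\sigma\delta_n\}$.

**Theorem 2.** *Let $d^{n-1}\le a_n$ for all $n$, with $\sum n^{1/q}\delta_n<\infty$. If $2\le q<\infty$, let the noise be in $\mathcal N_q$ or log-concave. If $q=\infty$, let it be Gaussian. Then $\hat f$ exists, and for all $\sigma>0$,*
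$$R^*_{LS}(\sigma)\le C_q\Psi_q(\sigma).$$

Together with the trivial bound $R^*_{LS}\le4a_1^2$, this is best possible.

**Theorem 3.** *Let $(a_n)$ be nonincreasing and $2\le q\le\infty$. If $q<\infty$, assume that $n^\theta a_n$ is nonincreasing for some $\theta>1/2$. For every $\sigma>0$ there are a finite-dimensional centrosymmetric class with $d^{n-1}\le a_n$ and a noise for which*
$$R^*_{LS}(\sigma)\ge c\min\{a_1^2,\Psi_q(\sigma)\}.$$
*For $q<\infty$ the noise is in $\mathcal N_q$ and $c$ depends only on $\theta$. For $q=\infty$ the noise is Gaussian and $c$ is absolute.*

When $\gamma\le1$ in Theorem 1, the series (2) diverges, so the widths guarantee no uniform consistency of least squares. The same is true for Gaussian noise when $\alpha\le1/2$. Near that boundary the natural guess $\inf_n(a_n^2+n\sigma^2)$ is wrong. For $a_n=n^{-1/2}\log^{-b}(n+1)$ with $b>1$, it gives $\sigma\log^{-b}(1/\sigma)$, whereas the worst Gaussian risk has order $\sigma\log^{1-b}(1/\sigma)$.

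For light-tailed noise, Donoho's rate also follows from the entropy theory of van de Geer (1990) and Birgé and Massart (1993). Chatterjee (2014) describes the Gaussian risk through local Gaussian widths, and Prasadan and Neykov (2024) develop this into descriptions of the worst-case risk. Shang (2026) finds explicit rates for several particular bodies, also under symmetric noise satisfying a Poincaré inequality.

The closest work on heavy tails concerns random designs. For uniformly bounded classes with uniform or bracketing entropy $O(\epsilon^{-1/\alpha})$, Han and Wellner (2019) obtain the Gaussian rate from essentially $1+2\alpha$ moments. Kuchibhotla and Patra (2022) use the growth of local envelopes, and Mendelson (2016) treats sub-Gaussian classes. Averkamp and Houdré (2005) give moment conditions for wavelet thresholding on smoothness classes. These results all use information about pointwise values of the functions, and where it is available they may need fewer moments than $q^*$. Our only assumption on the class is its widths, which are invariant under rotations of $\ell_2$.

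The main new ingredient is Proposition 1, which bounds the singular values of the cross-moment operator between the noise and any random point of $K$. The route through traces and volumes is modelled on Milman and Pisier (1987). The Riesz product device comes from Pisier's estimate of the Rademacher projection; see Pisier (1989) and Bourgain and Milman (1987). We combine it with truncation and keep the remainder dominated by the second-moment operator of the random point. This is what gives exact rates without logarithmic loss.

Constants $c,C$ may change from line to line, and $C_q$ depends only on $q$.

## 2 Least Squares in the Sequence Model

Following Donoho, define $\hat f$ as the minimizer over $g\in\mathcal F$ of
$$Q(g)=\lim_{D\to\infty}\sum_{i\le D}\{(y_i-g_i)^2-y_i^2\}.$$
The limit is taken in probability, uniformly in $g$. Its existence is proved below.

Let $x$ be any random element of $K$, with arbitrary dependence on the noise. Let $\lambda_1^2\ge\lambda_2^2\ge\dots$ be the eigenvalues of $\Sigma=E\,x\otimes x$, so that $\sum\lambda_n^2=E\|x\|^2$. For a random vector $\xi\in\mathbb R^D$, define
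$$A_\xi:\mathbb R^D\to\ell_2,\qquad A_\xi c=E[\langle c,\xi\rangle x].$$
Write $A=A_{(z_1,\dots,z_D)}$, and let $s_1\ge s_2\ge\dots$ denote singular values.

**Proposition 1.** *Let $d^{n-1}\le a_n$ and $2\le q<\infty$, and let the noise be in $\mathcal N_q$ or log-concave. There is an absolute integer $\kappa$ such that, for all $n\ge1$ and $M\ge1$,*
$$s_n(A)\le\lambda_n\le a_n, \tag{3}$$
$$s_{\kappa n}(A)\le C_q\big(M\delta_n+M^{1-q/2}\lambda_n\big). \tag{4}$$

The proof occupies Sections 3 to 5. Take $M=(\lambda_n/\delta_n)^{2/q}$ if $\lambda_n>\delta_n$, and use (3) otherwise. This gives
$$s_{\kappa n}(A)\le C_q\chi_n,\qquad \chi_n=\min\{\lambda_n,\ \delta_n^{1-2/q}\lambda_n^{2/q}\}. \tag{5}$$

**Lemma 1.** *In the setting of Proposition 1, suppose that $\chi_n\le h_n$ for every $x$, where $\sum h_n<\infty$. Then $\hat f$ exists, is unique, and*
$$R^*_{LS}(\sigma)\le C_q\sum_n\min\Big\{\sigma^2,\ \sigma^{\frac q{q-1}}\delta_n^{\frac{q-2}{q-1}},\ \sigma h_n\Big\}.$$

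**Proof.** For a finite interval of indices $I$, put $Z_I(g)=\sum_{i\in I}z_ig_i$. Let $P_I$ be the coordinate projection and $\rho_I=\sup_K\|P_Ig\|$. By compactness, $\rho_I\to0$ as $\min I\to\infty$.

Let $x$ be a measurable maximizer of $Z_I$ over $K$, and form $A$ from $(z_i)_{i\in I}$. Since $\|P_IA\|\le\rho_I$, (5) and dominated convergence give
$$E\sup_K|Z_I|=\operatorname{tr}(P_IA)\le\sum_k\min\{\rho_I,s_k(A)\}\le\kappa\rho_I+\kappa\sum_n\min\{\rho_I,C_qh_n\}\to0 .$$
Also $\mathcal F\subset f+2K$, and $Z_I(f)\to0$ in mean square. So $Z_{[1,D]}$ converges in mean, uniformly on $K$ and on $\mathcal F$, to a continuous affine process $Z$. Hence
$$Q(g)=\|g-f\|^2-\|f\|^2-2\sigma Z(g).$$
This function is continuous and strictly convex, so it has a unique minimizer.

Now take $x=(\hat f-f)/2$. From $Q(\hat f)\le Q(f)$ we get
$$\|x\|^2\le\sigma Z(x). \tag{6}$$
For each $D$ we have $EZ_{[1,D]}(x)\le\sum_ks_k(A)\le C_q\sum_n\chi_n$. The terms $k<\kappa$ are covered by $s_1(A)\le\lambda_1=\chi_1$. With $\bar\sigma=C_q\sigma$, it follows that $\sum\lambda_n^2\le\bar\sigma\sum\chi_n$. Therefore
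$$E\|x\|^2\le\sum_n(2\bar\sigma\chi_n-\lambda_n^2).$$

Each summand is at most $\bar\sigma^2$, because $\chi_n\le\lambda_n$. It is also at most $2\bar\sigma h_n$. Finally, put $B=2\bar\sigma\delta_n^{1-2/q}$. A positive summand has $\lambda_n^{2-2/q}<B$, so it is at most $B\lambda_n^{2/q}\le B^{q/(q-1)}$. □

By (3) we may take $h_n=\delta_n^{1-2/q}a_n^{2/q}=n^{1/q}\delta_n$. This proves Theorem 2 for $q<\infty$.

To deduce Theorem 1(a), it suffices to evaluate (2) for $a_n=n^{-\alpha}$. Put $\beta=\alpha-1/2$, $n_1=\sigma^{-1/(\beta+1)}$ and $n_2=\sigma^{-q/(\gamma+1)}$. Comparing the three entries of $\psi_n$ gives
$$n\psi_n=\begin{cases}n\sigma^2&n\le n_1,\\ \sigma^{q/(q-1)}\,n^{\beta(q^*-q)/(q-1)}&n_1\le n\le n_2,\\ \sigma n^{(1-\gamma)/q}&n\ge n_2.\end{cases} \tag{7}$$
The values at $n_1$ and $n_2$ are $\sigma^{4\alpha/(2\alpha+1)}$ and $\sigma^{2\gamma/(\gamma+1)}$.

Since $\psi_n$ is nonincreasing, $\Psi_q\asymp\sum_j2^j\psi_{2^j}$. Let $\gamma>1$. The dyadic terms decay geometrically away from $n_1$ if $q>q^*$, and away from $n_2$ if $q<q^*$. If $q=q^*$, there are about $\log(1/\sigma)$ equal terms between the two. Thus $\Psi_q(\sigma)\asymp r_q(\sigma)$. For log-concave noise, choose any $q>q^*$.

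## 3 Riesz Products and Martingale Noise

Let $\varepsilon$ be uniform on $\{-1,1\}^D$, and write $\operatorname{Ave}$ for the average over $\varepsilon$. The next lemma places $A\varepsilon$ near a multiple of $K$.

**Lemma 2.** *Let the noise be in $\mathcal N_q$, and let $M\ge1$. Put $\ell=\lceil q/2\rceil$, $T=2\ell M$ and $\tau^2=2M^{2-q}$. Then $A\varepsilon=Tp(\varepsilon)+w(\varepsilon)$, where $p(\varepsilon)\in K$ and*
$$\operatorname{Ave}\langle g,w(\varepsilon)\rangle^2\le\tau^2\langle\Sigma g,g\rangle\qquad\text{for all }g\in\ell_2 .$$

**Proof.** Put
$$u_i=z_i1_{\{|z_i|\le M\}}-E(z_i1_{\{|z_i|\le M\}}\mid\mathcal A_{i-1}),\qquad v_i=z_i-u_i .$$
Both are martingale difference sequences. We have $|u_i|\le2M$ and $E(u_i^2\mid\mathcal A_{i-1})\le1$. Since $v_i$ is the conditionally centered version of $z_i1_{\{|z_i|>M\}}$, also $Ev_i^2\le M^{2-q}$.

Write $u_S=\prod_{i\in S}u_i$. For each $k$ and all real $c_S$,
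$$E\Big(\sum_{|S|=k}c_Su_S\Big)^2\le\sum_{|S|=k}c_S^2 .$$
To see this, group the sets by their largest element. The sum becomes $\sum_iu_iF_i$, where $F_i$ is an $\mathcal A_{i-1}$-measurable sum of the same kind, of degree $k-1$. These terms are orthogonal and $Eu_i^2F_i^2\le EF_i^2$, so induction applies. By duality, every square-integrable $\xi$ satisfies
$$\sum_{|S|=k}(E\xi u_S)^2\le E\xi^2,\qquad\sum_i(E\xi v_i)^2\le M^{2-q}E\xi^2 . \tag{8}$$

Bernstein's inequality states that $|P'(0)|\le\ell\max_{[-1,1]}|P|$ for polynomials of degree at most $\ell$. By the Hahn–Banach theorem, this functional is represented by a signed measure $\mu$ on $[-1,1]$ of total variation at most $\ell$. Its moments satisfy $\mu_1=1$, $\mu_k=0$ for the other $k\in\{0,\dots,\ell\}$, and $|\mu_k|\le\ell$ for all $k$. Define
$$h_\varepsilon=\int\prod_{i\le D}\Big(1+\frac{t\varepsilon_iu_i}{2M}\Big)\,\mu(dt).$$
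Each product is nonnegative and has expectation one, so $E|h_\varepsilon|\le\ell$. As $K$ is closed, convex and symmetric, $p(\varepsilon)=E[h_\varepsilon x]/\ell$ belongs to $K$.

Expanding the product gives
$$w(\varepsilon)=A\varepsilon-Tp(\varepsilon)=\sum_i\varepsilon_iE[v_ix]-\sum_{k>\ell}\mu_k(2M)^{1-k}\sum_{|S|=k}\varepsilon_SE[u_Sx].$$
The characters $\varepsilon_S$ are orthonormal. Applying (8) to $\xi=\langle g,x\rangle$, we obtain
$$\operatorname{Ave}\langle g,w\rangle^2\le\Big(M^{2-q}+\ell^2\sum_{k>\ell}(2M)^{2-2k}\Big)\langle\Sigma g,g\rangle .$$
The second term in parentheses is at most $\frac43\ell^24^{-\ell}M^{-2\ell}\le M^{2-q}$. □

## 4 Singular Values and Gel'fand n-Widths

The widths enter the upper bounds only through the following lemma. Part (b) is a local version of the volume argument behind the inequality of Carl (1981).

**Lemma 3.** *Let $d^{n-1}\le a_n$.*

*(a) An $n$-dimensional Euclidean ball centered at zero and contained in $K$ has radius at most $a_n$.*

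*(b) Let $U$ be an operator of norm at most one from $\ell_2$ to a Hilbert space. Among any more than $49^{n-1}$ points $p\in K$ with $\|Up\|\le\rho$, two satisfy $\|U(p-p')\|\le\rho/24+3a_n$.*

**Proof.** Any $n-1$ linear functionals vanish together at some boundary point of the ball. This proves (a).

For (b), we may assume the set of points is finite. Let $K'\subset K$ be its absolutely convex hull. Fix $d>a_n$, and choose a linear map $L$ into $\mathbb R^{n-1}$ such that $K\cap\ker L$ has radius at most $d$.

The sets $Lp+\frac1{48}LK'$ all lie in $\frac{49}{48}LK'$. Comparing volumes in the span of $LK'$ shows that two of them meet. Hence, for some $g\in K'$,
$$p-p'-g/24\in3K\cap\ker L .$$
Since $\|Ug\|\le\rho$, we get $\|U(p-p')\|\le\rho/24+3d$. Let $d$ decrease to $a_n$. □

We can now prove (3). Define $X:L_2(\Omega)\to\ell_2$ by $Xh=E[hx]$. It maps the unit ball into $K$, and $XX^*=\Sigma$. So $K$ contains an $n$-dimensional ball of radius $\lambda_n$, and $\lambda_n\le a_n$. Moreover, $A$ is the composition of $X$ with the contraction $c\mapsto\sum c_iz_i$, so $s_n(A)\le\lambda_n$.

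**Lemma 4.** *If $s=s_{m+n}(A)>0$, there are operators $U:\ell_2\to\mathbb R^m$ and $V:\mathbb R^D\to\mathbb R^m$ with*
$$\|U\|\le1,\qquad U\Sigma U^*\preceq\lambda_n^2I,\qquad UA=sV,\qquad VV^*=I.$$

**Proof.** In the span of the first $m+n$ left singular vectors of $A$, choose an $m$-dimensional subspace orthogonal to the first $n-1$ eigenvectors of $\Sigma$. Let $J$ be the projection onto it, written in orthonormal coordinates. Then $G=JAA^*J^*\succeq s^2I$ and $J\Sigma J^*\preceq\lambda_n^2I$. Take $U=sG^{-1/2}J$ and $V=G^{-1/2}JA$. □

We use one small-ball estimate.

**Proposition 2** (Rudelson and Vershynin, 2013). *There is an absolute $c_1>0$ such that, whenever $VV^*=I_m$ and $v\in\mathbb R^m$,*
$$\Pr\{\|V\varepsilon-v\|<\sqrt m/2\}\le2e^{-c_1m}.$$

**Proof of (4) for $\mathcal N_q$.** Choose an integer $\kappa_0\ge2$ with $e^{c_1(\kappa_0-1)}\ge196$. Put $m=(\kappa_0-1)n$ and $s=s_{\kappa_0n}(A)$. With $T$ and $\tau$ from Lemma 2, we claim that
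$$s\le\max\{24T\delta_n,\ 16\tau\lambda_n\}. \tag{9}$$
This implies (4) for every $\kappa\ge\kappa_0$.

Assume $s>16\tau\lambda_n$. Take $U,V$ from Lemma 4 and put $r=s\sqrt m$. Then $sV\varepsilon=TUp(\varepsilon)+Uw(\varepsilon)$, and
$$\operatorname{Ave}\|sV\varepsilon\|^2=r^2,\qquad\operatorname{Ave}\|Uw\|^2\le m\tau^2\lambda_n^2\le r^2/256 .$$
By Markov's inequality, at least half of the sign vectors satisfy both $\|sV\varepsilon\|\le2r$ and $\|Uw\|\le r/8$. Call these good. They satisfy $\|TUp(\varepsilon)\|\le3r$.

Among the points $TUp(\varepsilon)$ with $\varepsilon$ good, take a maximal family with mutual distances greater than $r/4$. Let $N$ be its size. Every good $sV\varepsilon$ lies within $3r/8$ of this family, so Proposition 2 gives $1/2\le2Ne^{-c_1m}$. Thus $N\ge196^n/4>49^{n-1}$.

Lemma 3(b) with $\rho=3r/T$ now gives $r/4<r/8+3Ta_n$. Hence $s\le24Ta_n/\sqrt m\le24T\delta_n$. □

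## 5 Log-Concave and Gaussian Noise

### 5.1 Log-concave noise

We reduce to the previous case by the stochastic localization of Eldan (2013). The following result is used only in this subsection. Its eigenvalue estimate is the bound of Guan (2024), in the form given by Klartag and Lehec (2025).

**Proposition 3.** *A compactly supported log-concave law on $\mathbb R^m$ with mean zero and identity covariance is the law of $\int_0^\infty\Gamma_t\,dB_t$. Here $B$ is a standard Brownian motion and $\Gamma_t$ is an adapted symmetric matrix with $0\preceq\Gamma_t\preceq I/t$. For absolute constants $c,C>0$ and all $t>0$,*
$$E\,\#\{\text{eigenvalues of }\Gamma_t\text{ exceeding }3\}\le Cm\exp(-t^{-c}).$$

**Lemma 5.** *Let $\zeta\in\mathbb R^m$ be log-concave with mean zero and identity covariance, and let $M\ge1$. On an enlarged probability space,*
$$\zeta=2M(G_++G_-)+v,\qquad E\|v\|^2\le C_qmM^{-2q},$$
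*where each of $G_+$ and $G_-$ is standard Gaussian.*

**Proof.** We may assume compact support. Indeed, conditioning on a large ball and restandardizing changes $\zeta$ arbitrarily little in mean square under a suitable coupling, and that error can be put into $v$.

Represent $\zeta$ as in Proposition 3. For $t\le M^{-2}$, obtain $\Gamma'_t$ from $\Gamma_t$ by capping its eigenvalues at $3$. For larger $t$, let $\Gamma'_t=\Gamma_t$. Put $u=\int\Gamma'_t\,dB_t$ and $v=\zeta-u$. Then
$$E\|v\|^2\le Cm\int_0^{M^{-2}}t^{-2}\exp(-t^{-c})\,dt\le C_qmM^{-2q}.$$

The quadratic variation $\Theta=\int(\Gamma'_t)^2dt$ is at most $(9M^{-2}+M^2)I\preceq16M^2I$. We apply a device of Maurey, as in Eldan and Lehec (2014). For an independent standard Gaussian vector $G$, put
$$G_\pm=\frac{u\pm(16M^2I-\Theta)^{1/2}G}{4M}.$$
The bounded exponential martingale gives $E\exp(i\langle c,u\rangle+\frac12\langle\Theta c,c\rangle)=1$ for all $c\in\mathbb R^m$. Hence both $G_\pm$ have the standard Gaussian characteristic function. □

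**Proof of (4) for log-concave noise.** Put $\kappa=3\kappa_0+1$, $k=\kappa_0n$ and $m=3k$, and suppose $s=s_{\kappa n}(A)>0$. Take $U,V$ from Lemma 4. Log-concavity passes to linear images, so Lemma 5 applies to $\zeta=V(z_1,\dots,z_D)$. We get
$$sI=UA_\zeta=2M\,UA_{G_+}+2M\,UA_{G_-}+UA_v .$$
By Weyl's inequalities, $s$ is at most the sum of the $k$th singular values of the three terms.

After rescaling, a Gaussian vector is in $\mathcal N_{2q}$. So (9) gives $s_k(A_{G_\pm})\le C_q(M\delta_n+M^{1-q}\lambda_n)$. From $U\Sigma U^*\preceq\lambda_n^2I$ we also have
$$k\,s_k(UA_v)^2\le\sum_i\|E[v_iUx]\|^2\le\lambda_n^2E\|v\|^2 .$$
Altogether $s\le C_q(M^2\delta_n+M^{2-q}\lambda_n)$. This is (4) with $M^2$ in place of $M$, and Proposition 1 is proved. □

### 5.2 Gaussian noise

The case $q=\infty$ of Theorem 2 follows from Lemma 3 by classical chaining. For the corresponding unlocalized estimate, see Pisier (1989, Chapter 5).

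Let $\nu(\rho)=\#\{n:a_n>\rho/24\}$. Suppose a set $S\subset K$ lies within $2\rho$ of some $p\in K$ and has mutual distances greater than $\rho$. Apply Lemma 3(b) to $(S-p)/2$, with $U=I$ and $n=\nu(\rho)+1$. It gives $|S|\le49^{\nu(\rho)}$.

By iteration, $K_r=\{g\in K:\|g\|\le r\}$ is covered by $\prod_{i=1}^k49^{\nu(2^{-i}r)}$ balls of radius $2^{-k}r$. Its dyadic entropy sum is therefore at most
$$C\sum_{i\ge1}2^{-i}r\sqrt{\nu(2^{-i}r)}\le C\sum_n\frac{\min(r,a_n)}{\sqrt n}, \tag{10}$$
where we used $\sqrt\nu\le\sum_{n\le\nu}n^{-1/2}$.

Taking $r=a_1$ shows that $K$ has a finite entropy integral. Dudley's inequality, applied to $P_IK$, then gives $E\sup_K|Z_I|\to0$. Existence of $\hat f$ and (6) follow as in Lemma 1.

Let $m=\#\{n:\delta_n\ge\sigma\}$ and $r^2=\Psi_\infty(\sigma)=m\sigma^2+\sigma\sum_{n>m}\delta_n$. We may assume $r>0$. Put $W=\sup_{K_r}Z$. Dudley's inequality and (10) give
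$$EW\le C\Big(r\sqrt m+\sum_{n>m}\delta_n\Big)\le Cr^2/\sigma .$$
Moments of a Gaussian seminorm are equivalent, so $EW^2\le Cr^4/\sigma^2$. If $\|x\|\ge r$, then $Z(x)\le\|x\|W/r$. Thus (6) yields $\|x\|\le\max(r,\sigma W/r)$, and $E\|x\|^2\le Cr^2$. This completes the proof of Theorem 2.

## 6 Comparison with Orthogonal Series

Donoho's Corollary 1 says that, in Gaussian noise, least squares beats orthogonal series estimates when the Gel'fand widths decay at a faster power than the Kolmogorov widths $d_n$ of $\mathcal F$. For this conclusion any moment above the second suffices.

**Corollary 1.** *Let $d_n\asymp n^{-\alpha'}$ and $d^n=O(n^{-\alpha})$, with $\alpha>\alpha'\ge1/2$. Let the noise be in $\mathcal N_q$ for some $q>2$, with common variance $v>0$. Then $R^*_{LS}(\sigma)=o(R^*_{OS}(\sigma))$, where $R^*_{OS}$ is the minimax risk among orthogonal series estimates.*

**Proof.** The bias-variance decomposition gives $R^*_{OS}=\inf_n(d_n^2+nv\sigma^2)\asymp\sigma^{4\alpha'/(2\alpha'+1)}$.

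For every random $x\in K$ we have $n\lambda_{2n}^2\le\sum_{k>n}\lambda_k^2\le d_n^2$. Hence $\chi_n\le Cn^{-\bar\alpha-1/2}$, where $\bar\alpha=(1-2/q)\alpha+(2/q)\alpha'>\alpha'$. Lemma 1 gives $R^*_{LS}=O(\sigma^{4\bar\alpha/(2\bar\alpha+1)})$. □

## 7 Application: Convex Hulls and Sampled Data

Suppose we observe $f(t_i)+\sigma_0z_i$ at arbitrary fixed points $t_1,\dots,t_N$, and use the norm $\|g\|_N^2=N^{-1}\sum g(t_i)^2$. After division by $\sqrt N$, this is exactly (1) with $\sigma=\sigma_0/\sqrt N$.

**Corollary 2.** *Let $\mathcal G$ lie in the unit ball of $\|\cdot\|_N$ and be covered by $C_0\epsilon^{-p}$ balls of radius $\epsilon$, for each $\epsilon\in(0,1)$. Let $\mathcal F$ be a closed convex subset of its closed absolutely convex hull. If the noise is log-concave, or in $\mathcal N_q$ with $q>p+2$, then for $N\ge4\sigma_0^2$,*
$$\sup_{\mathcal F}E\|\hat f-f\|_N^2\le C(\sigma_0^2/N)^{(p+2)/(2p+2)}.$$

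**Proof.** Let $e_n$ be the least radius with which $2^{n-1}$ balls cover $K$. Lemma 3 also holds under the hypothesis $2e_n\le a_n$: part (a) by comparing volumes, and part (b) by the pigeonhole principle. So our upper bounds hold with $2e_n$ in place of $d^{n-1}$.

Carl (1997) shows that the hull of such a set $\mathcal G$ in a Hilbert space has $e_n\le C(C_0,p)\,n^{-1/2-1/p}$. Apply Theorem 1(a) with $\alpha=1/2+1/p$, for which $q^*=p+2$. □

No uniform bound or envelope is imposed on $\mathcal G$.

## 8 Lower Bounds and Efficiency

Let $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge1$. The first coordinate is kept in reserve.

### 8.1 An extremal class

Let $q<\infty$, and let $n^\theta a_n$ be nonincreasing with $\theta>1/2$. Put $R_j=c_02^{j/2}a_{2^{j+3}}$ and
$$\mathcal B=\Big\{f:\ f_1=0,\ \ \sum_{i\in I_j}|f_i|\le R_j\ \text{ for all }j\Big\}.$$
Since $R_{j+l}\le2^{-l(\theta-1/2)}R_j$, this class is compact. We claim that, for $c_0=c_0(\theta)$ small enough,
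$$d^{n-2}(\mathcal B)\le a_n\qquad(n\ge2). \tag{11}$$

By Kashin (1977) and Garnaev and Gluskin (1984), for $1\le k\le N$ there is a subspace of $\mathbb R^N$ of codimension at most $k$ on which
$$\|g\|_2\le C\sqrt{\log(eN/k)/k}\ \|g\|_1 .$$
Fix $J\ge1$. Annihilate the blocks $j<J$, and spend $k_l=\lfloor2^J/(l+1)^2\rfloor$ functionals on block $J+l$ for each $l\ge0$. This uses at most $3\cdot2^J-2$ functionals.

On their common kernel, block $J+l$ has norm at most $CR_{J+l}2^{-J/2}(l+1)^{3/2}$. This bound is trivial when $k_l=0$. Summing over $l$ gives
$$d^{3\cdot2^J-2}(\mathcal B)\le C_\theta c_0\,a_{8\cdot2^J}.$$
For $n\ge6$, choose $J$ with $3\cdot2^J\le n<6\cdot2^J$ to get (11). For smaller $n$, use $d^0(\mathcal B)\le\sum R_j\le C_\theta c_0a_{16}$.

Define
$$S_j=\min\Big\{2^j\sigma^2,\ \ 2^j\sigma^{\frac q{q-1}}(2^{-j}R_j)^{\frac{q-2}{q-1}},\ \ \sigma2^{j/q}R_j\Big\}.$$
Comparing entry by entry with (2) gives $S_j\ge c_\theta2^{j+3}\psi_{2^{j+3}}$. Hence
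$$\Psi_q(\sigma)\le15\sigma^2+C_\theta\sum_jS_j . \tag{12}$$
Call block $j$ *low* if $R_j\ge\sigma2^{j/q}$, and *high* otherwise.

### 8.2 Low blocks: a bound for every estimator

On a low block, a spike in the signal can be confused with a spike in the noise.

**Lemma 6.** *Let $z_1,\dots,z_b$, with $b\ge2$, be i.i.d., discrete and symmetric. Suppose $\Pr(z_i=0)\ge1/2$ and $\Pr(|z_i|=M)=\pi\le1/(2b)$, where $M>0$. Let $f$ be independent of them and uniform on $\{\pm\sigma M\phi_i:i\le b\}$. Every estimator based on $f+\sigma z$ has Bayes risk at least $b\pi\sigma^2M^2/16$.*

**Proof.** Consider the event that the noise vanishes at the position of the signal and has modulus $M$ at exactly one position. Its probability is
$$\Pr(z_1=0)\,(b-1)\pi(1-\pi)^{b-2}\ge b\pi/8 .$$
On this event, exchange the signal spike with that noise spike, keeping their signs and positions. This is a measure-preserving involution which leaves the data unchanged. It sends $f$ to an $f'$ with $\|f-f'\|^2=2\sigma^2M^2$. The two losses therefore sum to at least $\sigma^2M^2$. Integrating over the event proves the lemma. □

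For a low block $j$, let $b$ be the smallest of $2,4,\dots,2^j$ with $2^j\sigma b^{1/q-1}\le R_j$. Then
$$b\le2\max\{1,(2^j\sigma/R_j)^{q/(q-1)}\}.$$
On this block use independent noise with
$$\Pr(z_i=b^{1/q})=\Pr(z_i=-b^{1/q})=\frac1{4b},\qquad z_i=0\ \text{ otherwise}. \tag{13}$$
Its $q$th absolute moment is $1/2$.

Split the block into groups of size $b$, and put on the groups independent copies of the prior in Lemma 6, with $M=b^{1/q}$. The $\ell_1$ constraint holds by the choice of $b$. Bayes risks add over independent groups, so the block contributes at least
$$2^j\sigma^2b^{2/q-1}/32\ge S_j/64 .$$
Treating the blocks independently, we find that every estimator $\tilde f$ satisfies
$$\sup_{\mathcal B}E\|\tilde f-f\|^2\ge c\sum_{j\ \mathrm{low}}S_j . \tag{14}$$

**Proof of Theorem 1(b).** Take $a_n=C_0n^{-\alpha}$ and $\mathcal F=\mathcal B$. The low blocks are those with $2^j\le cn_2$, and $S_j\asymp2^j\psi_{2^j}$. By (7), their sum is at least $c\,r_q(\sigma)$ for small $\sigma$. □

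### 8.3 High blocks: a bound for least squares

The remaining blocks contribute through a cone, a variant of the pyramid example of Prasadan and Neykov (2024).

**Lemma 7.** *Let $\mathcal B'$ be a finite-dimensional centrosymmetric convex compact set, orthogonal to $\phi_1$, of radius at most $\sqrt{\sigma W}$. Suppose that $H=\max_{\mathcal B'}Z$ satisfies $EH\ge W/4$ and $EH^2\le W^2$, and that $z_1$ is symmetric and independent of $H$. If $0<r\le\sqrt{\sigma W}$, then least squares over $\operatorname{conv}(\mathcal B'\cup\{\pm r\phi_1\})$ has risk at least $cr^2$ at $f=r\phi_1$.*

**Proof.** By the Paley–Zygmund inequality, the event $\{H\ge W/8,\ z_1\le0\}$ has probability at least $1/128$. We show that $\Delta=\|\hat f-f\|\ge r/32$ on this event.

We may assume $\Delta\le r/2$. Then $\hat f=tr\phi_1+v'$ with $t\ge1/2$ and $v'\in\frac12\mathcal B'$. Choose $v\in\mathcal B'$ with $Z(v)=H$, so that $Z(v-\hat f)\ge H/2$. The first-order condition at $\hat f$ gives
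$$\sigma H/2\le\sigma Z(v-\hat f)\le\langle\hat f-f,\ v-\hat f\rangle\le2\Delta\sqrt{\sigma W}.$$
Hence $\Delta\ge\sqrt{\sigma W}/32\ge r/32$. □

**Proof of Theorem 3.** By truncation and monotone convergence, we may assume that $a_n=0$ for large $n$.

First let $q<\infty$. Take $z_1$ to be an independent random sign. On each high block use (13) with $b=2^j$. Let $\mathcal B'$ be the part of $\mathcal B$ supported on the high blocks, and put $W=\sum_{\mathrm{high}}2^{j/q}R_j$.

The squared radius of $\mathcal B'$ is $\sum_{\mathrm{high}}R_j^2\le\sigma W$. Each high block contains a nonzero error with probability at least $1-e^{-1/2}>1/4$. So $0\le H\le W$ and $EH\ge W/4$.

If $W>0$, apply Lemma 7 with $r=\min(a_1,\sqrt{\sigma W})$. The cone has $d^0\le a_1$. Using the first coordinate as one functional, (11) gives $d^{n-1}\le a_n$ for $n\ge2$. Its least-squares risk is at least $c\min\{a_1^2,\sum_{\mathrm{high}}S_j\}$.

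On $\mathcal B$ the risk is at least $c\sum_{\mathrm{low}}S_j$, by (14). On the segment $[-a_1\phi_1,a_1\phi_1]$, the risk at zero is at least $c\min(a_1^2,\sigma^2)$. By (12), one of these three classes proves the theorem.

Now let $q=\infty$, with no regularity assumed. Put $\rho_j=(a_{2^{j+3}}^2-a_{2^{j+4}}^2)^{1/2}$, and redefine
$$\mathcal B=\{f:\ f_1=0,\ |f_i|\le2^{-j/2}\rho_j\text{ for }i\in I_j\},\qquad S_j=\min\{2^j\sigma^2,\ \sigma2^{j/2}\rho_j\}.$$
Annihilating the blocks $j<J$ gives $d^{2^J-2}(\mathcal B)\le a_{2^{J+3}}$, so (11) holds. Since $a_{2^{j+3}}\le\sum_{i\ge j}\rho_i$, we have
$$2^{j+3}\psi_{2^{j+3}}\le8\sum_{i\ge j}2^{(j-i)/2}S_i .$$
So (12) holds with an absolute constant.

Call $j$ low if $\rho_j\ge\sigma2^{j/2}$. The prior with independent coordinates $\pm\sigma$ on the low blocks gives (14). On the high blocks put $W=\sum_{\mathrm{high}}2^{j/2}\rho_j$. Then $\sum_{\mathrm{high}}\rho_j^2\le\sigma W$, $EH=\sqrt{2/\pi}\,W$ and $EH^2\le W^2$. The same three classes finish the proof. □

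## 9 Discussion

### 9.1 A fixed noise law

The noise in Theorem 1(b) varies with $\sigma$. Below the critical moment, however, a single i.i.d. law already destroys the Gaussian rate.

Let $q<q'<q^*$. Put mass $c2^{-l}$ at each of $\pm2^{l/q'}$ for $l\ge1$, and the remaining mass at zero. For small $c$ this noise is in $\mathcal N_q$. In the class of Theorem 1(b), apply Lemma 6 to the last block with $R_j\ge\sigma2^{j/q'}$, taking $b=2^j$ and $M=2^{j/q'}$. For small $\sigma$, every estimator has worst-case risk at least $c\sigma^{2\gamma'/(\gamma'+1)}$, where $\gamma'=q'(\alpha-1/2)<2\alpha$.

### 9.2 Uncorrelated noise is not enough

Some restriction on dependence is necessary, even for bounded errors. On each block $I_j$, let the noise be a uniformly chosen row of a Hadamard matrix times a random sign, independently across blocks. The coordinates are then uncorrelated signs.

Rotate the class of Theorem 1(b), block by block, so that its vertices point along these rows. This does not change its widths. On the last block with $R_j\ge\sigma2^{j/2}$, let the signal be an independent copy of $\sigma z$. The posterior mean there is $y/2$, and the Bayes risk is $2^{j-1}\sigma^2\asymp r_2(\sigma)$. This is the rate for noise with only two moments.

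### 9.3 The sense in which the bounds are sharp

Donoho (1990, Section 8.1) asked whether width bounds give the true rate of least squares. Theorems 2 and 3 answer the worst-case form of this question, by identifying the largest risk compatible with given bounds on the widths. They do not assert that each individual class attains that risk. For finite $q$, the risk of a given class also depends on its orientation relative to the noise coordinates, which the widths do not record.

## References

[1] Averkamp, R. and Houdré, C. (2005) Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33** 2164–2193.

[2] Birgé, L. and Massart, P. (1993) Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

[3] Bourgain, J. and Milman, V.D. (1987) New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* **88** 319–340.

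[4] Carl, B. (1981) Entropy numbers, s-numbers, and eigenvalue problems. *J. Funct. Anal.* **41** 290–306.

[5] Carl, B. (1997) Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* **29** 452–458.

[6] Chatterjee, S. (2014) A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

[7] Donoho, D.L. (1990) Gel'fand n-widths and the method of least squares. Technical Report 282, Department of Statistics, University of California, Berkeley.

[8] Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

[9] Eldan, R. and Lehec, J. (2014) Bounding the norm of a log-concave vector via thin-shell estimates. *Lecture Notes in Math.* **2116** 107–122.

[10] Garnaev, A.Yu. and Gluskin, E.D. (1984) The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* **277** 1048–1052.

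[11] Guan, Q. (2024) A note on Bourgain's slicing problem. arXiv:2412.09075.

[12] Han, Q. and Wellner, J.A. (2019) Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

[13] Kashin, B.S. (1977) Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* **41** 334–351.

[14] Klartag, B. and Lehec, J. (2025) Thin-shell bounds via parallel coupling. arXiv:2507.15495.

[15] Kuchibhotla, A.K. and Patra, R.K. (2022) On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist.* **50** 277–302.

[16] Mendelson, S. (2016) Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.* **126** 3652–3680.

[17] Milman, V.D. and Pisier, G. (1987) Gaussian processes and mixed volumes. *Ann. Probab.* **15** 292–304.

[18] Pisier, G. (1989) *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press.

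[19] Prasadan, A. and Neykov, M. (2024) Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

[20] Rudelson, M. and Vershynin, R. (2013) Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

[21] Shang, Z. (2026) On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

[22] van de Geer, S. (1990) Estimating a regression function. *Ann. Statist.* **18** 907–924.
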